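\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\begin{document}
\title{Payment Networks with Free Fees: All Pure Equilibria under All-to-All Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Payment Networks with Free Fees}
\institute{}
\maketitle

\begin{abstract}
In the creation game of Avarikioti, Scheuner and Wattenhofer, nodes with unlimited capital pay to open payment channels and earn fees by forwarding payments. These authors showed that complete bipartite graphs are not Nash equilibria if the nodes choose their own fees and every node sends $k>2$ payments to every other node.

We determine all pure Nash equilibria of the game in which channels and fees are chosen simultaneously, for every payment scenario in which each node pays each other node at least once, and for every tie-breaking rule. The equilibrium networks are exactly the complete split graphs with at least two centers. In particular, no bipartite graph is an equilibrium, not even the star. On $N>3$ nodes, the price of stability is $2-\frac1{N-1}$ and the price of anarchy is $\frac N2$. If all pairs have the same number $k\ge2$ of payments, the set of networks is unchanged for approximate equilibria and discrete fees, provided that the error and the fee unit are polynomially small. A polynomially small fee unit is also necessary.
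\end{abstract}

\section{Introduction}

A payment channel lets two users of a cryptocurrency pay each other many times while writing to the blockchain only to set up and settle their account~\cite{DW15,PD15}. Channels can be chained, so a sender can also reach a receiver through intermediaries, who charge for the service. Each user therefore makes two decisions: which channels to open, and what to charge on them.

Avarikioti, Scheuner and Wattenhofer~\cite{ASW19} modeled these decisions as a network creation game. If a common forwarding fee is imposed, then the star, complete bipartite graphs and the clique are all Nash equilibria, each for some range of the fee. Their main theorem concerns the \emph{free fee policy}, under which the nodes set their own fees. It states that a complete bipartite graph with at least two nodes on each side is then not an equilibrium. The argument assumes that each ordered pair makes the same number $k>2$ of payments and that the smaller side opens the channels.

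This excludes one family of graphs, and leaves open which networks free fees do produce and how efficient they are. The later creation games of~\cite{AHWW20,ALMY23} return to a common fee. In this paper we answer both questions.

\subsubsection{Our Contributions.}
We consider pure strategies, $N>3$ nodes, and payment scenarios in which every node pays every other node at least once. The numbers of payments may differ between pairs, and ties between cheapest routes may be broken in any way.

Our main result (Theorem~\ref{thm:main}) describes every Nash equilibrium, including who opens each channel and which fees are possible. The resulting networks are precisely the \emph{complete split graphs} with at least two centers: the centers are adjacent to all nodes, and there are no other channels. The theorem of~\cite{ASW19} is a special case, now without conditions on $k$ or on who opens the channels. We obtain the exact prices of stability and anarchy. We also show that only the clique remains if each node must charge a single fee on all its channels.

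The star is not on this list, although~\cite{ASW19} presents it as stable under free fees. That conclusion assumes that the center anticipates the entry of a rival who charges the same fee. It does not hold for Nash equilibria of the simultaneous game, as we explain in Section~\ref{sec:star}.

Next, we ask whether the classification depends on infinitesimal fee changes. Let every ordered pair make $k$ payments, and let $F_B$ be the cost of a channel. On a complete bipartite graph with at least two nodes per side, no choice of fees gives even an $\varepsilon$-equilibrium with $\varepsilon<F_B/12$ (Theorem~\ref{thm:bip}). This is optimal up to the constant. For general networks and $k\ge2$, let fees be multiples of a unit $\tau$, where $\tau=0$ stands for real fees. If $\varepsilon+k\tau N^3\le F_B/(9N^5)$, then the $\varepsilon$-equilibria form exactly the same networks as before (Theorem~\ref{thm:robust}). We do not claim that these exponents are optimal. However, the statement fails for $\tau=2F_B/(k(N-1))$ (Proposition~\ref{prop:coarse}).

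\section{Model}

We use the model of~\cite{ASW19}. The free fee policy is described informally there, so we spell it out.

\paragraph{Capital \& fees.}
Capital is unlimited. Opening a channel costs the opener $F_B>0$, and a payment made on the blockchain costs its sender $F_B$. A channel can be used in both directions, and each of its two parties sets the fee for what it forwards over the channel.

\paragraph{Information \& time.}
The nodes have full information and move simultaneously. A strategy of node $u$ consists of the set $\mu_u$ of nodes to which $u$ opens a channel, and a fee $f(u,v)\ge0$ for each $v\ne u$. Node $u$ receives $f(u,v)$ whenever it forwards another node's payment to $v$. The \emph{network} is the undirected graph of all opened channels.

\paragraph{Notation.}
There are $N>3$ nodes. A \emph{pair} is an ordered pair $\pi=(s,t)$ of distinct nodes, and the integer $k_\pi=k_{st}\ge0$ is the number of payments from $s$ to $t$. The payment scenario is \emph{complete} if $k_\pi\ge1$ for all pairs, and \emph{homogeneous} if all $k_\pi$ equal the same $k\ge1$.

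A \emph{route} for $(s,t)$ is a simple path $P$ from $s$ to $t$ in the network. We write $\varphi_u(P)$ for the fee that $u$ receives on $P$, which is $0$ unless $u$ is an intermediate node. The \emph{price} of $P$ is $\sum_u\varphi_u(P)$, and $P$ is \emph{free} if its price is $0$. Let $d(\pi)$ be the least price of a route for $\pi$. For a node $v$ outside $\pi$, let $d_v(\pi)$ be the least price of a route that avoids $v$. Either value is $\infty$ if there is no such route.

Two facts are used throughout. First, the fees of a node do not affect the prices of its own payments. Second, if a walk is priced by adding the fees of all steps but the first, then it can be shortened to a route of no larger price.

As in~\cite{ASW19}, the payments of $\pi$ take a cheapest route if $d(\pi)<F_B$, and are made on-chain otherwise. A \emph{tie-breaking rule} chooses a distribution over the cheapest routes. It is arbitrary unless stated otherwise, and may depend on the whole strategy combination. Let $r_u(\pi)$ be the expected fee that $u$ receives from one payment of $\pi$, and let $m_u(\pi)$ be the maximum of $\varphi_u$ over the cheapest routes. Both are $0$ if $d(\pi)\ge F_B$. Thus
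\begin{equation}\label{eq:basic}
r_u(\pi)\le m_u(\pi),\qquad\text{and}\qquad \sum_u r_u(\pi)=d(\pi)\ \text{ if } d(\pi)<F_B .
\end{equation}

\paragraph{Cost Function.}
The \emph{revenue} of $u$ is $R_u=\sum_\pi k_\pi r_u(\pi)$, and its cost is
\[
|\mu_u|\cdot F_B+\sum_{t\ne u}k_{ut}\cdot\min\{d(u,t),F_B\}-R_u .
\]
A strategy combination is an \emph{$\varepsilon$-equilibrium} if no node can lower its cost by more than $\varepsilon$ by changing its strategy. For $\varepsilon=0$ it is a \emph{Nash equilibrium}. It is a \emph{fee equilibrium} if no node can lower its cost by changing only its fees.

\paragraph{Social Cost.}
Forwarding fees cancel in the sum of all costs. The social cost is therefore $F_B$ times the number of opened channels and on-chain payments.

\paragraph{Social Optimum.}
In a complete scenario, the channels and the on-chain payments together connect all nodes. Hence the optimum is $(N-1)F_B$, attained by any tree with zero fees. The \emph{price of stability} and the \emph{price of anarchy} are the ratios to this value of the social cost of the best and the worst Nash equilibrium, respectively.

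\section{Channel Creation Game with Free Fees}

We begin with the effect of fee competition on an arbitrary network, and derive the classification from it. We then look more closely at the star and the complete bipartite graph, and finally at approximate equilibria.

\subsection{Basic Properties}

A node can gain by undercutting when it is tied with a competitor, and by raising its fees when it is not. The first lemma combines these two deviations for all pairs at once.

\begin{lemma}\label{lem:zero}
For every payment scenario, all revenues in a fee equilibrium are zero.
\end{lemma}
\begin{proof}
Call $\pi$ \emph{active} if $k_\pi>0$ and $d(\pi)<F_B$. Let a node $u$ multiply all its fees by $1-\delta$, which lowers the price of each route $P$ by $\delta\varphi_u(P)$. There are finitely many routes. So for small $\delta>0$, the new cheapest routes of an active pair $\pi$ are the old cheapest routes with $\varphi_u(P)=m_u(\pi)$. The new revenue of $u$ is thus at least $(1-\delta)\sum_\pi k_\pi m_u(\pi)$. Letting $\delta\to0$ gives $R_u\ge\sum_\pi k_\pi m_u(\pi)$. By~\eqref{eq:basic}, we get $r_u(\pi)=m_u(\pi)$ for every node $u$ and every active pair $\pi$.

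Let $Q$ be any cheapest route of an active pair $\pi$. Then
\[
\sum_u\varphi_u(Q)=d(\pi)=\sum_u r_u(\pi)=\sum_u m_u(\pi),
\]
and $\varphi_u(Q)\le m_u(\pi)$ for each $u$. Hence every cheapest route pays $u$ exactly $r_u(\pi)$.

Now let $u$ multiply its fees by $1+\delta$. For small $\delta>0$, every active pair stays active and uses only routes that were cheapest before. The revenue of $u$ becomes $(1+\delta)R_u$, so $R_u=0$. \qed
\end{proof}

The next lemma is a version, for arbitrary networks, of the condition on two free paths in~\cite[Lemma 3]{ASW19}.

\begin{lemma}\label{lem:free}
Consider a fee equilibrium in a complete scenario. If $s$ and $t$ lie in the same component, then $d(s,t)=0$, and $d_v(s,t)=0$ for every $v\notin\{s,t\}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:zero} and~\eqref{eq:basic}, each pair has $d(\pi)=0$ or $d(\pi)\ge F_B$. We prove $d(s,t)=0$ by induction on the number of hops between $s$ and $t$. The claim is clear for adjacent nodes. Otherwise, let $u$ follow $s$ on a path to $t$ with the fewest hops. By induction, $u$ has a free route to $t$. Suppose that $d(s,t)\ge F_B$, and let $u$ set all its fees to $F_B/2$. Then $s$ has a walk to $t$ of price $F_B/2$, while routes avoiding $u$ still cost at least $F_B$. So the revenue of $u$ rises from zero to a positive value, a contradiction.

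Now suppose that $d_v(s,t)>0$. Let $v$ set all its fees to a value $g$ with $0<g<\min\{d_v(s,t),F_B\}$. A formerly free route now costs $g$, so the payments from $s$ to $t$ stay off-chain and pass through $v$. Again $v$ gains, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:conn}
In a complete scenario, the network of a Nash equilibrium is connected.
\end{lemma}
\begin{proof}
Suppose it is not. If there is a channel, let $u$ and $t$ be its parties and let $s$ lie in another component. If there is none, let $u,s,t$ be any three nodes. Let $u$ open the missing channels to $s$ and $t$, and set all its fees to $F_B/2$. Each new channel costs $F_B$ and replaces at least one on-chain payment of $u$, and no payment of $u$ becomes more expensive. Moreover, all routes from $s$ to $t$ pass through $u$, and the route $s,u,t$ costs $F_B/2$. The revenue of $u$ was zero by Lemma~\ref{lem:zero} and is now positive, a contradiction. \qed
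\end{proof}

\subsection{Complete split graph}

A \emph{hub} is a node that is adjacent to all other nodes.

\begin{theorem}\label{thm:main}
For every complete payment scenario and every tie-breaking rule, a strategy combination is a Nash equilibrium if and only if the following conditions hold.
\begin{enumerate}[label=(\Alph*)]
\item No channel is opened by both of its parties.
\item Every node $t$ that is not a hub has at least two neighbors $x$ with $f(x,t)=0$.
\item If $u$ opens a channel to $v$, then $v$ is a hub, and $f(x,v)\ge F_B/k_{uv}$ for all $x\notin\{u,v\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(\rightarrow)$ By Lemma~\ref{lem:zero}, no node has revenue to lose. By Lemma~\ref{lem:conn}, Lemma~\ref{lem:free} applies to all pairs. Condition (A) holds because dropping a duplicate channel saves $F_B$ and changes no price.

For (B), let $s$ be a node not adjacent to $t$. The last intermediate node $x$ of a free route from $s$ to $t$ has $f(x,t)=0$. A free route that avoids $x$ gives a second such neighbor.

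For (C), let $u$ drop its channel to $v$. It saves $F_B$, and its payments to each $t\ne v$ remain free because $d_v(u,t)=0$. Let $x\neq u$ be a neighbor of $v$. Take a free route from $u$ to $x$ that avoids $v$, and extend it to $v$. This route does not use the dropped channel and has price $f(x,v)$. Since $u$ does not gain, $k_{uv}f(x,v)\ge F_B$. In particular, no neighbor of $v$ other than $u$ forwards to $v$ for free. By (B), $v$ is a hub, so the inequality holds for all $x\notin\{u,v\}$.

$(\leftarrow)$ Let $s$ and $t$ be non-adjacent. By (C), $t$ has opened all its channels itself, so all its neighbors are hubs. By (B), there are thus two free routes $s,x,t$ and $s,y,t$ with $x\ne y$. It follows that all payments are free and that each node $u$ has cost $|\mu_u|F_B$.

Let $u$ deviate to a set $\mu'_u$ and arbitrary fees. Every pair not containing $u$ keeps its direct channel or a free route avoiding $u$, so $u$ earns nothing. Let $v\in\mu_u\setminus\mu'_u$. By (A), $u$ and $v$ are no longer adjacent, so every route from $u$ to $v$ has a last intermediate node $x\notin\{u,v\}$. By (C), the payments from $u$ to $v$ cost at least $k_{uv}\min\{F_B/k_{uv},F_B\}=F_B$. The new cost of $u$ is therefore at least $(|\mu'_u|+|\mu_u\setminus\mu'_u|)F_B\ge|\mu_u|F_B$. \qed
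\end{proof}

For $1\le c\le N-1$, the \emph{complete split graph} $S_{N,c}$ has $c$ centers, which are adjacent to all other nodes, and $N-c$ pairwise non-adjacent outer nodes. Thus $S_{N,1}$ is the star and $S_{N,N-1}$ is the clique.

\begin{corollary}\label{cor:split}
In a complete scenario, the networks of Nash equilibria are exactly the graphs $S_{N,c}$ with $2\le c\le N-1$. None of them is bipartite. The price of stability is $2-\frac1{N-1}$ and the price of anarchy is $\frac N2$.
\end{corollary}
\begin{proof}
By (C), every channel has a hub as a party. By (B), there are then at least two hubs, so the network has the stated form and contains a triangle.

Conversely, let $c\ge2$. Let each outer node open channels to all centers, and let each channel between centers be opened by one of its parties. Set $f(x,v)=F_B$ if $v$ is a center and $f(x,v)=0$ otherwise. Then (A)--(C) hold.

No payment is made on-chain in an equilibrium, so the social cost of $S_{N,c}$ is $\big(\binom N2-\binom{N-c}2\big)F_B$. This ranges from $(2N-3)F_B$ to $\binom N2F_B$. \qed
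\end{proof}

\begin{corollary}\label{cor:single}
In a complete scenario, if each node must choose one fee for all its channels, then the clique is the only network of a Nash equilibrium.
\end{corollary}
\begin{proof}
Every fee change used above either scales all fees of a node or makes them equal. So Theorem~\ref{thm:main} also holds for the restricted game. Suppose $t$ is not a hub, and let $x,y$ be as in (B). Then $t$ opens the channel to $y$, and (C) gives $f(x,y)>0=f(x,t)$, which is not allowed. The clique with all fees equal to $F_B$ and each channel opened once satisfies (A)--(C). \qed
\end{proof}

\begin{remark}
In~\cite{ASW19}, fee changes and channel changes are tested separately. Our only joint deviation is in Lemma~\ref{lem:conn}, and if all $k_\pi\ge2$, then opening the channel to $s$ is profitable by itself. In that case Theorem~\ref{thm:main} remains true when a node may change its channels or its fees, but not both at once.
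\end{remark}

\begin{remark}
The assumption on the scenario cannot be dropped. Suppose that payments are made in both directions along the edges of a graph $H$, and nowhere else. Then $H$, with each channel opened once and all fees equal to $F_B$, is an equilibrium: no node can attract a payment, and each dropped channel adds at least $F_B$ in payment costs.
\end{remark}

\subsection{Star}\label{sec:star}

Corollary 1 of~\cite{ASW19} lists the star as an equilibrium when the center charges a fee $f_0$ just below $\frac{2F_B}{k(N-1)}$. Above this value, an outer node gains by becoming a second hub at the same fee. That is a statement about deterring entry. In a Nash equilibrium the center takes the channels of the others as given, and so it gains by raising $f_0$.

Forbidding the center to raise its fee does not make this star stable, since an entrant need not copy the fee. Let an outer node open channels to the other $N-2$ outer nodes and charge slightly less than $f_0$. Its gain approaches
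\[
(N-2)kf_0+(N-2)(N-3)kf_0-(N-2)F_B=(N-2)\big((N-2)kf_0-F_B\big).
\]
This is positive for $f_0$ near $\frac{2F_B}{k(N-1)}$, because $2(N-2)>N-1$.

\subsection{Complete bipartite graph}

For the graphs treated in~\cite{ASW19}, the incentive to deviate does not vanish as $N$ or $k$ grows.

\begin{theorem}\label{thm:bip}
Consider a homogeneous scenario with real fees. If the network of an $\varepsilon$-equilibrium is a complete bipartite graph with at least two nodes on each side, then $\varepsilon\ge F_B/12$.
\end{theorem}
\begin{proof}
Let $X$ and $Y$ be the sides. For $t\in X$, let
\[
w(t)=k\cdot\min\Big\{F_B,\ \min_{y\in Y}f(y,t)\Big\},
\]
and let $w_y(t)$ be the same quantity with $y$ left out of the inner minimum. For $s\in X\setminus\{t\}$, every route from $s$ to $t$ has a last intermediate node $y\in Y$, and $s,y,t$ is itself a route. So $s$ spends $w(t)$ on its payments to $t$, and only last intermediate nodes earn from them. The symmetric statement holds for pairs within $Y$, and payments between the sides are free. Hence the total revenue of $Y$ is at most $W=(|X|-1)\sum_{t\in X}w(t)$.

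Some $y\in Y$ has $R_y\le W/2$. By setting $f(y,t)=(1-\delta)w(t)/k$ for all $t\in X$, it earns $(1-\delta)W$. Letting $\delta\to0$ gives $W\le2\varepsilon$. Likewise, any $y\in Y$ can set $f(y,t)=(1-\delta)w_y(t)/k$ and earn at least $(1-\delta)\sum_{t\in X}w_y(t)$. Therefore
\begin{equation}\label{eq:bip}
R_y\le2\varepsilon\qquad\text{and}\qquad\sum_{t\in X}w_y(t)\le3\varepsilon\qquad\text{for all }y\in Y.
\end{equation}
The same holds with the sides exchanged.

By symmetry, assume that $u\in X$ opens a channel to $v\in Y$, and let $u$ drop it. By~\eqref{eq:bip}, $u$ loses at most $2\varepsilon$ in revenue, and its payments within $X$ now cost at most $\sum_{t\in X}w_v(t)\le3\varepsilon$. Its payments to $Y\setminus\{v\}$ stay direct. Choose $x\in X\setminus\{u\}$ minimizing $f(x,v)$, and then $y\in Y\setminus\{v\}$ minimizing $f(y,x)$. Using the route $u,y,x,v$ or the blockchain, the payments to $v$ cost at most $w_v(x)+w_u(v)\le6\varepsilon$. So $u$ gains at least $F_B-11\varepsilon$, and this must be at most $\varepsilon$. \qed
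\end{proof}

The constant $1/12$ cannot be replaced by one larger than $1$. Take $K_{2,N-2}$ with zero fees, and let each of the $N-2$ nodes open its two channels. No deviation earns revenue. These $N-2$ nodes have cost $2F_B$ and cannot get below $F_B$, and the other two have cost $0$. So this is an $F_B$-equilibrium.

\subsection{The fee game with errors and discrete fees}

Lemma~\ref{lem:zero} relies on arbitrarily small fee changes and gains. We now remove this dependence. In the game with \emph{fee unit} $\tau>0$, all fees must be integer multiples of $\tau$. The value $\tau=0$ denotes the game with real fees.

\begin{theorem}\label{thm:robust}
Consider a homogeneous scenario with $k\ge2$ and any tie-breaking rule. Let $\varepsilon,\tau\ge0$ satisfy
\[
\varepsilon+k\tau N^3\le\frac{F_B}{9N^5}.
\]
Then the networks of $\varepsilon$-equilibria in the game with fee unit $\tau$ are exactly the graphs $S_{N,c}$ with $2\le c\le N-1$.
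\end{theorem}

For the next four lemmas, we fix an $\varepsilon$-equilibrium under these assumptions and put
\[
\eta=\frac{F_B}{9N^5},\qquad \rho=3N^4\eta=\frac{F_B}{3N}.
\]
The \emph{optimistic revenue} of $u$ is $M_u=k\sum_\pi m_u(\pi)\ge R_u$. It is what $u$ would earn if all ties were broken in its favor. The \emph{optimistic gain} of a deviation is the equilibrium cost of $u$ minus its new cost, where the new cost is computed with the new optimistic revenue. The first lemma lets us ignore both the fee unit and the tie-breaking rule.

\begin{lemma}\label{lem:ties}
Every deviation, even one with arbitrary nonnegative real fees, has optimistic gain at most $\eta$.
\end{lemma}
\begin{proof}
Consider a deviation of $u$ with optimistic revenue $M$. Let $\theta_1<\dots<\theta_j$ be its distinct positive fees, where $j\le N-1$, and let $\theta_0=0$. Take $\delta=\tau$ if $\tau>0$, and any $\delta>0$ otherwise. Replace each fee $\theta_i$ by the admissible fee $\max\{0,\delta\lfloor\theta_i/\delta\rfloor-i\delta\}$. This is a discount of
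\[
\Delta_i=\min\big\{\theta_i,\ \theta_i-\delta\lfloor\theta_i/\delta\rfloor+i\delta\big\}.
\]
The second term lies in $[i\delta,(i+1)\delta)$, so both terms increase strictly with $i$. Hence $0=\Delta_0<\dots<\Delta_j<N\delta$.

Take a pair that is off-chain before the discount, and a cheapest route $P$ that pays $u$ the most, say $\theta_i$. After the discount, $P$ is strictly cheaper than every route that paid $u$ less than $\theta_i$. So every cheapest route now pays $u$ at least $\theta_i-N\delta$. Summing over the pairs, the actual revenue of $u$ is at least $M-k\delta N^3$, and its other costs are unaffected by the discount. Thus the optimistic gain is at most $\varepsilon+k\delta N^3$. For $\tau=0$, let $\delta\to0$. \qed
\end{proof}

\begin{lemma}\label{lem:offchain}
Every pair has $d(s,t)\le\frac34F_B$.
\end{lemma}
\begin{proof}
We may assume that $s$ and $t$ are not adjacent. Let $s$ open a channel to $t$ and set $f(s,t)=F_B$. We claim that no value $m_s(\pi)$ decreases.

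Let $m_s(\pi)>0$, and let $P$ be an old cheapest route that attains it. If $P$ is still cheapest, we are done. Otherwise, a new cheapest route $Q$ has price below $F_B$ and uses the new channel. As $s$ is not an end of $\pi$, the channel is used from $t$ to $s$. So the part of $Q$ from $s$ onward lies in the old network. The fees on this part, including that of $s$, add up to at least those on the part of $P$ from $s$ onward, because $P$ was cheapest. Hence the walk that follows $Q$ up to $s$ and then follows $P$ has minimum price. If it repeated a node, then cutting out the loop would remove the positive fee of $s$ and lower the price. So this walk is a cheapest route, and it pays $s$ the amount $\varphi_s(P)$. The claim follows.

No payment of $s$ becomes more expensive, so the optimistic gain is at least $k\min\{d(s,t),F_B\}-F_B$. By Lemma~\ref{lem:ties} and $k\ge2$, we get $\min\{d(s,t),F_B\}\le(F_B+\eta)/2\le\frac34F_B$. \qed
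\end{proof}

In Lemma~\ref{lem:zero}, all cheapest routes paid a given node the same amount. The following is a quantitative form of this step.

\begin{lemma}\label{lem:near}
Let $\gamma\ge0$, and let $P$ and $Q$ be routes for $\pi$ of price at most $d(\pi)+\gamma$. Then $|\varphi_v(P)-\varphi_v(Q)|\le N(\eta/k+N^2\gamma)$ for every node $v$.
\end{lemma}
\begin{proof}
Put $\beta=\eta/k+N^2\gamma$. We first show that $\varphi_u(Q)\le r_u(\pi)+\beta$ for every node $u$. Let $\theta=\varphi_u(Q)$, where we may assume $\theta>\gamma$. Let $u$ lower by $\gamma$ each of its fees that is at least $\theta$. Call the routes that use these fees \emph{discounted}.

For any pair $\pi'$, consider an old cheapest route that attains $m_u(\pi')$. If it is still cheapest, then $m_u(\pi')$ drops by at most $\gamma$. If not, then it is not discounted and paid $u$ less than $\theta$, while the new cheapest routes are discounted and pay $u$ at least $\theta-\gamma$. Again $m_u(\pi')$ drops by at most $\gamma$.

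For $\pi$ itself, $Q$ now costs at most the old value $d(\pi)$. So some discounted route is cheapest, and it pays $u$ at least $\theta-\gamma$. The optimistic gain is thus at least $k(\theta-r_u(\pi))-kN^2\gamma$, and Lemma~\ref{lem:ties} gives $\theta\le r_u(\pi)+\beta$.

By Lemma~\ref{lem:offchain} and~\eqref{eq:basic}, $\sum_u\varphi_u(Q)\ge d(\pi)=\sum_u r_u(\pi)$. Applying the upper bound to all $u\ne v$ yields $\varphi_v(Q)\ge r_v(\pi)-(N-1)\beta$. The same two bounds hold for $P$, so $\varphi_v(P)$ and $\varphi_v(Q)$ lie in an interval of length $N\beta$. \qed
\end{proof}

\begin{lemma}\label{lem:rev}
Every node $v$ has $R_v\le\rho-\eta$.
\end{lemma}
\begin{proof}
Let $\theta_1<\dots<\theta_j$ be the distinct positive fees of $v$, and let $\theta_0=0$. Let $T_i<N^2$ be the number of pairs with $m_v(\pi)\ge\theta_i$. Then
\begin{equation}\label{eq:layers}
R_v\le M_v=\sum_{i=1}^j k(\theta_i-\theta_{i-1})T_i .
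\end{equation}
For each pair $\pi$, fix a cheapest route $P_\pi$ that attains $m_v(\pi)$. Take $i$ with $T_i>0$, and let $v$ raise by $\gamma=2\eta/(kT_i)\le\eta$ each fee that is at least $\theta_i$. By Lemma~\ref{lem:offchain}, all pairs stay off-chain.

If every $P_\pi$ stayed cheapest, the optimistic gain would be at least $kT_i\gamma=2\eta$, contradicting Lemma~\ref{lem:ties}. So some $P_\pi$ is overtaken by a route $Q$. This requires that the price of $P_\pi$ was raised and that of $Q$ was not. In terms of the original fees, $\varphi_v(P_\pi)\ge\theta_i$ and $\varphi_v(Q)\le\theta_{i-1}$, and $Q$ costs less than $d(\pi)+\gamma$. By Lemma~\ref{lem:near},
\[
k(\theta_i-\theta_{i-1})T_i\le kT_iN(\eta/k+N^2\gamma)=N\eta(T_i+2N^2)\le3N^3\eta .
\]
Since $j\le N-1$, inequality~\eqref{eq:layers} gives $R_v\le3N^3(N-1)\eta\le\rho-\eta$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:robust}]
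$(\rightarrow)$ A pair pays at most $N-2$ nodes. So Lemmas~\ref{lem:offchain} and~\ref{lem:rev} give $kd(\pi)\le(N-2)\rho$. We claim that for every node $v$ outside $\pi$,
\begin{equation}\label{eq:avoid}
kd_v(\pi)\le kd(\pi)+\rho\le(N-1)\rho .
\end{equation}
Otherwise, since $(N-1)\rho<F_B$, there is a $g>\rho/k$ with $d(\pi)+g<\min\{d_v(\pi),F_B\}$. If $v$ adds $g$ to all its fees, then $\pi$ stays off-chain, and each of its cheapest routes pays $v$ at least $g$. The optimistic gain is at least $kg-R_v>\eta$, contradicting Lemma~\ref{lem:ties}.

Suppose that $u$ opens a channel to $v$ and that some node $s$ is not adjacent to $v$. Let $x$ be the last intermediate node of a cheapest route from $s$ to $v$ among those avoiding $u$. By~\eqref{eq:avoid}, $kf(x,v)\le(N-1)\rho$. Let $u$ drop its channel to $v$. Then:
\begin{itemize}
\item its payments to $v$ cost at most $k\big(d_v(u,x)+f(x,v)\big)\le2(N-1)\rho$;
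\item its payments to each of the other $N-2$ nodes cost at most $\rho$ more, by~\eqref{eq:avoid};
\item it loses at most $\rho$ in revenue, by Lemma~\ref{lem:rev}.
\end{itemize}
So $u$ gains at least $F_B-3(N-1)\rho=3\rho>\varepsilon$, a contradiction. Hence every channel has a hub as a party. By~\eqref{eq:avoid}, the network is connected and has no cut vertex. A node that is not a hub thus has at least two neighbors, and they are hubs. Therefore the network is $S_{N,c}$ with $c\ge2$.

$(\leftarrow)$ Use the equilibria from Corollary~\ref{cor:split}. If $\tau>0$, round the fees $F_B$ up to a multiple of $\tau$. Conditions (A)--(C) still hold, so no deviation is profitable. \qed
\end{proof}

The fee unit must indeed shrink polynomially with $N$. A coarse unit prevents undercutting, and this brings back the star with two centers from the fixed fee analysis of~\cite{ASW19}.

\begin{proposition}\label{prop:coarse}
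Consider a homogeneous scenario with $k\ge2$, where ties are broken uniformly at random. If $\frac{2F_B}{k(N-1)}\le\tau\le\frac{3F_B}{k(N-1)}$, then $K_{2,N-2}$ is the network of a Nash equilibrium of the game with fee unit $\tau$.
\end{proposition}
\begin{proof}
Let two centers open channels to the $n=N-2$ outer nodes, and let all fees be $\tau$. Put $\sigma=k\tau$, and note that $\tau<\sigma\le F_B$. After a deviation of $u$, every pair not containing $u$ has a route of price at most $\tau$ that avoids $u$. So $u$ earns only on two-hop routes between non-adjacent nodes, at fee $\tau$. Each such route is tied with the routes through the other common neighbors of its ends. Moreover, $u$ spends at least $\sigma$ on each node that is not its neighbor.

If an outer node opens channels to $a\le n-1$ other outer nodes, it gets at most a third of the payments among them. Its share of the payments between the centers does not grow. So its cost increases by at least
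\[
aF_B-a\sigma-\tfrac13a(a-1)\sigma=a\big(F_B-\tfrac13(a+2)\sigma\big)\ge0 .
\]

A center spends at least $\sigma$ on reaching the other center, with or without a channel. If it opens channels to $b$ outer nodes, its cost is at least $\sigma+\psi(b)$, where
\[
\psi(b)=bF_B+(n-b)\sigma-\tfrac12b(b-1)\sigma .
\]
Its present cost is $\sigma+\psi(n)$. The function $\psi$ is concave, and $\psi(n)-\psi(0)=n\big(F_B-\frac12(N-1)\sigma\big)\le0$. Hence $\psi(b)\ge\psi(n)$ for $0\le b\le n$. \qed
\end{proof}

\section{Related Work}

Network creation games of this kind go back to Fabrikant et al.~\cite{FLMPS03}. The work closest to ours is~\cite{ASW19}. We take from it the model, condition (A), and the insight that competition leads to two free paths for each indirect payment. Avarikioti, Heimbach, Wang and Wattenhofer~\cite{AHWW20} express revenue and payment costs through betweenness and closeness centrality. They study when cliques, paths, cycles, stars and complete bipartite graphs are stable, and they bound the price of anarchy. Avarikioti, Lizurej, Michalak and Yeo~\cite{ALMY23} add capital costs and degree-dependent demand. In both papers the fee is a parameter shared by all nodes, and stability is examined for selected topologies. Bertucci~\cite{Ber21} models the Lightning Network by Bertrand competition with capacity constraints, and obtains fees above marginal cost. Such constraints are absent from our model.

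Price competition on a \emph{given} network has been studied by Chawla and Roughgarden~\cite{CR08} and by Anshelevich and Sekar~\cite{AS14}, with sellers who own edges. Choi, Galeotti and Goyal~\cite{CGG17} characterize the equilibrium prices posted by intermediary nodes. The principle that market power comes from being unavoidable is central to these works and to the formation game of Goyal and Vega-Redondo~\cite{GV07}. Lemmas~\ref{lem:zero} and~\ref{lem:free} are Bertrand arguments in this tradition. Giving larger discounts on more expensive options in order to control ties, as we do in Lemmas~\ref{lem:zero} and~\ref{lem:ties}, is a standard device in algorithmic pricing that is usually attributed to Nisan; see, e.g.,~\cite{CHK07}.

Complete split graphs are a special case of core--periphery networks. Such networks also arise in formation games without forwarding fees, for instance from information acquisition~\cite{GG10} and from centrality incentives~\cite{ACHR26}.

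\section{Conclusion}

We determined all pure Nash equilibria of the simultaneous channel creation game with free fees, when every node pays every other node. No node earns from forwarding, so a node opens a channel only to pay a partner that it cannot otherwise reach cheaply. This forces a complete split graph with at least two centers, and even the best equilibrium has almost twice the optimal number of channels. For homogeneous scenarios with $k\ge2$, the same networks arise under polynomially small errors and fee units.

Several questions remain open. The largest fee unit up to which the classification holds lies between $F_B/(9kN^8)$ and $2F_B/(k(N-1))$, and we have not located it. We also do not know whether Theorem~\ref{thm:robust} extends to errors that are a constant fraction of $F_B$. Finally, our results do not cover mixed strategies, or sequential play in which a hub can deter entry.

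\begin{thebibliography}{99}

\bibitem{AS14}
Anshelevich, E., Sekar, S.: Price competition in networked markets: How do monopolies impact social welfare? arXiv:1410.1113 (2014)

\bibitem{ACHR26}
Arieli, I., Correia-da-Silva, J., Hann-Caruthers, W., Rubinchik, A.: Strategic centrality and the emergence of core-periphery networks. arXiv:2609.02357 (2026)

\bibitem{ASW19}
Avarikioti, G., Scheuner, R., Wattenhofer, R.: Payment networks as creation games. arXiv:1908.00436 (2019)

\bibitem{AHWW20}
Avarikioti, Z., Heimbach, L., Wang, Y., Wattenhofer, R.: Ride the Lightning: The game theory of payment channels. In: Financial Cryptography and Data Security (2020). arXiv:1912.04797

\bibitem{ALMY23}
Avarikioti, Z., Lizurej, T., Michalak, T., Yeo, M.: Lightning creation games. arXiv:2306.16006 (2023)

\bibitem{Ber21}
Bertucci, L.: Incentives on the Lightning Network: A blockchain-based payment network. Working paper (2021)

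\bibitem{CHK07}
Chawla, S., Hartline, J.D., Kleinberg, R.: Algorithmic pricing via virtual valuations. In: ACM Conference on Electronic Commerce (2007)

\bibitem{CR08}
Chawla, S., Roughgarden, T.: Bertrand competition in networks. In: Symposium on Algorithmic Game Theory (2008)

\bibitem{CGG17}
Choi, S., Galeotti, A., Goyal, S.: Trading in networks: Theory and experiments. Journal of the European Economic Association 15(4), 784--817 (2017)

\bibitem{DW15}
Decker, C., Wattenhofer, R.: A fast and scalable payment network with Bitcoin duplex micropayment channels. In: Stabilization, Safety, and Security of Distributed Systems (2015)

\bibitem{FLMPS03}
Fabrikant, A., Luthra, A., Maneva, E., Papadimitriou, C.H., Shenker, S.: On a network creation game. In: Principles of Distributed Computing (2003)

\bibitem{GG10}
Galeotti, A., Goyal, S.: The law of the few. American Economic Review 100(4), 1468--1492 (2010)

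\bibitem{GV07}
Goyal, S., Vega-Redondo, F.: Structural holes in social networks. Journal of Economic Theory 137(1), 460--492 (2007)

\bibitem{PD15}
Poon, J., Dryja, T.: The Bitcoin Lightning Network: Scalable off-chain instant payments (2016)

\end{thebibliography}

\end{document}
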